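# A short proof of asymptotic normality for subsample estimators in high-dimensional partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao, Wang, Lian and Wang (2025) showed that the Neyman-orthogonal subsample estimator in a partially linear model is unconditionally asymptotically normal when the nuisance functions are learned from a pilot subsample. We give a short elementary proof of their theorem. One truncation shows that the fitted residuals and the true errors have nearly the same weighted Gram matrix, and one Taylor expansion of a characteristic function gives the normal limit. No martingale theory or preliminary consistency argument is needed. The proof uses only the stated fourth moments and mean squared error rates, allows the pilot and the final subsample to overlap, and does not require the random normalizing matrix to converge. The same steps cover instrumental variables and, with an external pilot, positive sampling fractions.

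**Keywords:** Characteristic function; Neyman orthogonality; subsampling; truncation; unconditional asymptotic normality.

## 1. Introduction

When a dataset is too large for a full analysis, an estimator can be computed from a small sample drawn with unequal probabilities and reweighted accordingly. Wang et al. (2018) and Ai et al. (2021) obtained the limit distributions of such estimators in logistic and generalized linear models, using the independence of the draws given the data. For parametric M-estimators, Wang et al. (2022) proved both conditional and unconditional limits under a fourth-moment condition on the score. Vayness and Sangnier (2026) treated kernel methods with martingale tools. The passage from conditional to unconditional limits is also familiar in survey sampling (Rubin-Bleuer and Schiopu Kratina, 2005; Chen and Rao, 2007).

Partially linear models (PLMs; Robinson, 1988) add the difficulty of unknown nuisance functions. Chernozhukov et al. (2018) showed that orthogonal scores and data splitting allow these functions to be estimated by machine learning. Their conditions for PLMs include bounded conditional error variances.

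Shao et al. (2025) joined the two lines of work. Their main result, Theorem 2 of that paper, asserts unconditional normality without a fourth moment of the score and without bounded conditional variances, so it does not follow by simply combining the results above. Theirs is the only proof we know. It bounds five remainder terms and the Jacobian, and establishes consistency through stochastic equicontinuity. It then invokes two martingale central limit theorems and a central limit theorem for interchangeable variables. It also uses more than the statement provides: a fourth-moment rate for the nuisance errors, moments of the score of order above two, and a pilot independent of the data.

This paper proves the theorem directly. The argument has two parts.

(1) The numerator and denominator of the estimation error are blocks of one Gram matrix, so we treat them together. We truncate the *nuisance error* at $r^{1/4}$, where $r$ is the subsample size. This keeps the cross term centered, and a single Cauchy–Schwarz inequality controls both the truncated part and the tail.

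(2) Given the data, the characteristic function of the leading term is an $r$th power. Its expansion remains valid at a random argument, which accommodates the random normalization. Taking expectations gives the unconditional limit.

The tools are classical. Conditioning on the data is the method of the subsampling papers above, among which Wang et al. (2022) is the closest. The separation of a centered cross term from a quadratic term comes from the analysis of orthogonal scores (Chernozhukov et al., 2018). Bounding a truncated part in mean square and its tail in mean is the usual device for weak laws of large numbers. What we add is the choice of truncation and the resulting short proof.

Section 2 defines the model and the estimator. Section 3 states the theorem and discusses the sampling fraction. Section 4 treats instrumental variables, and Section 5 concludes. Appendix A1 contains the entire proof of the main theorem, and Appendix A2 proves the extensions.

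## 2. Model and subsample estimator

Let $\mathcal D_n=\{w_i\}_{i=1}^n$ consist of independent copies of $w=(d,x,y)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$, where $p$ is fixed and

$$
y=\theta_0^{\mathrm T}d+g_0(x)+u,\qquad d=m_0(x)+v,\qquad \mathbb E[u\mid d,x]=0,\qquad \mathbb E[v\mid x]=0. \tag{1}
$$

Put $l_0=\theta_0^{\mathrm T}m_0+g_0$, so that $y-l_0(x)=\theta_0^{\mathrm T}v+u$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $a^{\otimes2}=aa^{\mathrm T}$.

In the first step, a uniform pilot subsample of size $r_0$ is drawn from $\mathcal D_n$, with or without replacement. Let $J$ be its set of indices. The function $l_0$ is estimated from the pilot alone by penalized least squares,

$$
\tilde l\in\arg\min_{l\in\mathcal H_l}\Big\{\frac1{r_0}\sum_{\text{pilot}}\{y_i-l(x_i)\}^2+\lambda\,\mathrm{PEN}(l)\Big\}. \tag{2}
$$

Each coordinate of $\tilde m$ is obtained in the same way from the corresponding coordinate of $d$. As usual, the spaces consist of square-integrable functions and contain zero, the tuning parameters are nonnegative, and the penalties are nonnegative and vanish at zero.

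In the second step, positive probabilities $\pi_1,\dots,\pi_n$ with sum one are chosen. They may depend on the data and on the pilot. Let $\mathcal G$ be the $\sigma$-field generated by everything so far, and write $\mathbb E_*=\mathbb E[\,\cdot\mid\mathcal G]$. Given $\mathcal G$, indices $I_1,\dots,I_r$ are drawn independently from $\pi$. For a $\mathcal G$-measurable array $f=(f_1,\dots,f_n)$ of scalars, vectors or matrices, set

$$
\mathbb P_nf=\frac1n\sum_{i=1}^nf_i,\qquad \mathbb P^*f=\frac1r\sum_{k=1}^r\frac{f_{I_k}}{n\pi_{I_k}}.
$$

With $\tilde v_i=d_i-\tilde m(x_i)$ and $\tilde y_i=y_i-\tilde l(x_i)$, the estimator of Shao et al. (2025) is

$$
\hat\theta=(\mathbb P^*\tilde v^{\otimes2})^{-1}\,\mathbb P^*(\tilde v\tilde y).
$$

## 3. Asymptotic normality for PLMs

### 3.1 The main theorem

Define

$$
\psi=uv,\qquad \Phi=\mathbb E[v^{\otimes2}],\qquad V=\mathbb E[\psi^{\otimes2}],\qquad V_\pi=\sum_{i=1}^n\frac{\psi_i^{\otimes2}}{n^2\pi_i}.
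$$

Limits are taken as $n,r\to\infty$. The assumptions are those of Shao et al. (2025).

(A.1) $u$, $d$ and $v$ have finite fourth moments.

(A.2) $K:=\max_{i\le n}(n\pi_i)^{-1}=O_P(1)$.

(A.3) $\Phi$ is positive definite.

(A.4) For some $\phi_q\in(1/2,1)$, and with $x$ independent of the pilot,
$$\mathbb E\{\tilde l(x)-l_0(x)\}^2+\mathbb E\|\tilde m(x)-m_0(x)\|^2=o(r_0^{-\phi_q}).$$

By (1) and (A.1), $\mathbb E\psi=0$ and $\mathbb E\|\psi\|^2<\infty$. Since $\tilde l$ is square-integrable, (A.4) shows that $l_0$ is too, so $\mathbb Ey^2<\infty$. The theorem presupposes that $V$ is nonsingular: if $Va=0$ with $a\ne0$, then $V_\pi a=0$ almost surely and the normalization in (3) is undefined.

When $q$ grows, the law of $w$ changes with $n$, and we read these conditions uniformly in $n$. That is, $\theta_0$, $\mathbb Ey^2$, the moments in (A.1), $\Phi^{-1}$ and $V^{-1}$ are bounded, and $\|\psi\|^2$ is uniformly integrable. All of this is automatic for a fixed law. Uniform integrability also holds whenever the law of $(u,v)$ is fixed, and it is weaker than the bound on $\mathbb E\|\psi\|^{2+\tau}$ used in the original proof. Our proof covers both settings.

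**Theorem 1** (Shao et al., 2025, Theorem 2). *Assume (A.1)–(A.4), and let $r/n\to\rho\in[0,1)$, $r_0/\sqrt n\to0$ and $\sqrt r\,r_0^{-\phi_q}\to0$. Then*

$$
\{\Phi^{-1}(V_\pi+\rho V)\Phi^{-1}\}^{-1/2}\sqrt r\,(\hat\theta-\theta_0)\longrightarrow N(0,I_p)\quad\text{in distribution.} \tag{3}
$$

To see how the proof works, put $\tilde u_i=\tilde y_i-\theta_0^{\mathrm T}\tilde v_i$. Then

$$
\hat\theta-\theta_0=(\mathbb P^*\tilde v^{\otimes2})^{-1}\,\mathbb P^*(\tilde v\tilde u). \tag{4}
$$

Stack the errors and the residuals as

$$
e_i=\begin{pmatrix}v_i\\u_i\end{pmatrix},\qquad
\tilde e_i=\begin{pmatrix}\tilde v_i\\\tilde u_i\end{pmatrix}=e_i+\delta(x_i),\qquad
\delta=\begin{pmatrix}m_0-\tilde m\\ l_0-\tilde l-\theta_0^{\mathrm T}(m_0-\tilde m)\end{pmatrix}.
$$

Both averages in (4) are blocks of $\mathbb P^*\tilde e^{\otimes2}$. Lemma 7 replaces this matrix by $\mathbb P^*e^{\otimes2}$. What remains is $\mathbb P^*\psi$, whose characteristic function is computed in Lemma 8.

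**Remark 2.** The two subsamples can overlap in many points. For uniform $\pi$, the expected number of draws that fall in $J$ is of order $rr_0/n$. This diverges for the admissible choice $r_0\asymp n^{0.45}$, $r\asymp n^{0.8}$, $\phi_q=0.9$. Assumption (A.4) does not control the fits at their training points. We control them through (2), which is used for no other purpose.

### 3.2 Positive sampling fractions

The rate conditions of Theorem 1 force $\rho=0$, because

$$
\sqrt{r/n}=\big(\sqrt r\,r_0^{-\phi_q}\big)\,\big(r_0/\sqrt n\big)\,r_0^{\phi_q-1}\longrightarrow0. \tag{5}
$$

The simplicity of the proof does not depend on this fact. If the pilot is an external sample, its size need not be restricted, and $\rho>0$ becomes possible.

**Theorem 3.** *Let $\tilde m$ and $\tilde l$ be any estimators computed from a sample of size $r_0$ independent of $\mathcal D_n$. Assume (A.1)–(A.4), $r/n\to\rho\in[0,\infty)$ and $\sqrt r\,r_0^{-\phi_q}\to0$. If $\rho>0$, assume also that $V_\pi-B_n=o_P(1)$ for some nonrandom matrices $B_n$. Then (3) holds.*

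Convergence of $V_\pi$ is assumed in the parametric Theorem 1′ of Wang et al. (2022), and it is used in the proof of Shao et al. (2025). When $\rho>0$, some condition of this kind is needed.

**Proposition 4.** *For every $\rho>0$, Theorem 3 becomes false if the condition on $V_\pi$ is deleted.*

## 4. Asymptotic normality with instrumental variables

In the partially linear instrumental variable model, one also observes $z=h_0(x)+\nu\in\mathbb R^p$ with $\mathbb E[\nu\mid x]=0$. The condition $\mathbb E[u\mid d,x]=0$ in (1) is replaced by $\mathbb E[u\mid z,x]=0$. Fit $\tilde h$ on the pilot as in (2), put $\tilde\nu_i=z_i-\tilde h(x_i)$, and let $\check\theta$ solve

$$
\mathbb P^*\{\tilde\nu(\tilde y-\tilde v^{\mathrm T}\theta)\}=0.
$$

Let $\Gamma=\mathbb E[\nu v^{\mathrm T}]$, and define $W$ and $W_\pi$ as $V$ and $V_\pi$ with $\psi=u\nu$. The conventions of Section 3.1 now apply with $\Gamma$ and $W$ in place of $\Phi$ and $V$.

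**Theorem 5.** *Assume (A.1), (A.2), (A.4) and the rate conditions of Theorem 1. Suppose that $z$ and $\nu$ have bounded fourth moments, $\Gamma$ is nonsingular, and $\mathbb E\|\tilde h(x)-h_0(x)\|^2=o(r_0^{-\phi_q})$. Then*

$$
\{\Gamma^{-1}(W_\pi+\rho W)\Gamma^{-\mathrm T}\}^{-1/2}\sqrt r\,(\check\theta-\theta_0)\longrightarrow N(0,I_p)\quad\text{in distribution.}
$$

For symmetric positive definite $\Gamma$, this is Theorem 6 of Shao et al. (2025).

## 5. Conclusions

The unconditional normality of the orthogonal subsample estimator follows from one truncation and one Taylor expansion. The proof also explains why the assumptions fit together. Fourth moments of the errors and a root mean squared nuisance error of order $o(r^{-1/4})$ give $\mathbb E[\|e\|^2\|\delta(x)\|]=o(r^{-1/4})$, and this one bound controls the cross term on both sides of the truncation level. When the sampling fraction vanishes, the probabilities may depend on the data in any way consistent with (A.2). When it does not, Proposition 4 shows that a further condition is required.

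## Appendix A1. Proof of Theorem 1

The three lemmas are stated under the hypotheses of Theorem 1. Concerning the sampling fraction, they use only $r=O(n)$.

**Lemma 6.** *Let $f$ be a $\mathcal G$-measurable array.*

*(i) If $\mathbb P_n\|f\|=o_P(r^{-1/2})$, then $\mathbb P^*f=o_P(r^{-1/2})$.*

*(ii) If the $f_i$ are uncorrelated, have a common mean $M$, and satisfy $\mathbb E\|f_i\|^2\le\sigma_n^2$, then $\mathbb P^*f=M+O_P(\sigma_n/\sqrt r)$.*

**Proof of Lemma 6.** Given $\mathcal G$, $\mathbb P^*f$ is an average of $r$ independent terms with mean $\mathbb P_nf$. Hence

$$
\mathbb E_*\|\mathbb P^*f\|\le\mathbb P_n\|f\|,\qquad
\mathbb E_*\|\mathbb P^*f-M\|^2\le\|\mathbb P_nf-M\|^2+\frac Kr\,\mathbb P_n\|f\|^2.
$$

In case (ii), $\mathbb E\|\mathbb P_nf-M\|^2\le\sigma_n^2/n$ and $\mathbb E\,\mathbb P_n\|f\|^2\le\sigma_n^2$, so the second bound is $O_P(\sigma_n^2/r)$. Both claims follow from the conditional Markov inequality, in the form $P(X>a)\le P(\mathbb E_*X>b)+b/a$ for $X\ge0$ and $a,b>0$. ∎

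**Lemma 7.** $\mathbb P^*\tilde e^{\otimes2}=\mathbb P^*e^{\otimes2}+o_P(r^{-1/2})$.

**Proof of Lemma 7.** For an observation independent of the pilot, (A.4) and $\sqrt r\,r_0^{-\phi_q}\to0$ give $\mathbb E\|\delta(x)\|^2=o(r^{-1/2})$. By Cauchy–Schwarz and (A.1),

$$
\kappa:=\mathbb E\big[\|e\|^2\|\delta(x)\|\big]\le\big(\mathbb E\|e\|^4\;\mathbb E\|\delta(x)\|^2\big)^{1/2}=o(r^{-1/4}).
$$

Write $\delta_i=\delta(x_i)$, and define $f_i$ and $R_i$ by

$$
f_i=e_i\delta_i^{\mathrm T}\,\mathbf 1\{i\notin J,\ \|\delta_i\|\le r^{1/4}\},\qquad
\tilde e_i^{\otimes2}-e_i^{\otimes2}=f_i+f_i^{\mathrm T}+R_i.
$$

Condition on the pilot indices, the pilot observations and the fits. Then $\delta$ is a fixed function, and the observations outside $J$ are independent copies of $w$. Since $\mathbb E[e\mid x]=0$, the $f_i$ are conditionally independent and centered. They are therefore unconditionally centered and uncorrelated. Moreover, $\mathbb E\|f_i\|^2\le r^{1/4}\kappa\to0$. Lemma 6(ii) gives $\mathbb P^*f=o_P(r^{-1/2})$.

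For $i\notin J$, the inequalities $2ab\le a^2+b^2$ and $\mathbf 1\{\|\delta_i\|>r^{1/4}\}\le r^{-1/4}\|\delta_i\|$ give

$$
\|R_i\|\le\|\delta_i\|^2+2\|e_i\|\|\delta_i\|\,\mathbf 1\{\|\delta_i\|>r^{1/4}\}
\le2\|\delta_i\|^2+r^{-1/4}\|e_i\|^2\|\delta_i\|.
$$

Thus $n^{-1}\sum_{i\notin J}\|R_i\|$ has expectation at most $2\,\mathbb E\|\delta(x)\|^2+r^{-1/4}\kappa=o(r^{-1/2})$.

For $i\in J$, we have $\|R_i\|\le\|\tilde e_i\|^2+\|e_i\|^2$. Comparing each penalized least squares fit with the zero function gives

$$
\sum_{i\in J}\big(\tilde y_i^2+\|\tilde v_i\|^2\big)\le\sum_{\text{pilot}}\big(y_i^2+\|d_i\|^2\big).
$$

The right side and $\sum_{i\in J}\|e_i\|^2$ both have expectation $O(r_0)$, because the pilot is uniform. As $\tilde u_i=\tilde y_i-\theta_0^{\mathrm T}\tilde v_i$, it follows that $n^{-1}\sum_{i\in J}\|R_i\|=O_P(r_0/n)=o_P(n^{-1/2})$.

Altogether $\mathbb P_n\|R\|=o_P(r^{-1/2})$, and Lemma 6(i) finishes the proof. ∎

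**Lemma 8.** *For any $\mathcal G$-measurable random vector $t=O_P(1)$,*

$$
\mathbb E_*\exp\big(\mathrm i\sqrt r\,t^{\mathrm T}\mathbb P^*\psi\big)
=\exp\big(\mathrm i\sqrt r\,t^{\mathrm T}\mathbb P_n\psi-\tfrac12t^{\mathrm T}V_\pi t\big)+o_P(1).
$$

**Proof of Lemma 8.** Put $Y=t^{\mathrm T}\psi_{I_1}/(n\pi_{I_1})$ and $L=\max(1,K,\|t\|)=O_P(1)$. Since $\mathbb E\|\mathbb P_n\psi\|^2=O(1/n)$,

$$
\sqrt r\,\mathbb E_*Y=\sqrt r\,t^{\mathrm T}\mathbb P_n\psi=O_P(1),\qquad
\mathbb E_*Y^2=t^{\mathrm T}V_\pi t\le L^3\,\mathbb P_n\|\psi\|^2=O_P(1).
$$

By conditional independence, the left side in the lemma equals $(1+\zeta/r)^r$, where $\zeta=r\{\mathbb E_*\exp(\mathrm iY/\sqrt r)-1\}$. Taylor's inequality $|\exp(\mathrm ia)-1-\mathrm ia+a^2/2|\le a^2\min(1,|a|)$, valid for real $a$, gives

$$
\big|\zeta-\mathrm i\sqrt r\,\mathbb E_*Y+\tfrac12\mathbb E_*Y^2\big|
\le\mathbb E_*\Big[Y^2\min\Big(1,\frac{|Y|}{\sqrt r}\Big)\Big]
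\le L^5\,\mathbb P_n\Big[\|\psi\|^2\min\Big(1,\frac{\|\psi\|}{\sqrt r}\Big)\Big].
$$

The expectation of the last average tends to zero by dominated convergence, or by uniform integrability if the law varies with $n$. So the bound is $o_P(1)$, and in particular $\zeta=O_P(1)$. The lemma follows because $(1+\zeta/r)^r-\exp(\zeta)\to0$ uniformly on bounded subsets of $\mathbb C$. ∎

**Proof of Theorem 1.** Lemma 6(ii) gives $\mathbb P^*v^{\otimes2}=\Phi+o_P(1)$ and $\sqrt r\,\mathbb P^*\psi=O_P(1)$. By Lemma 7, the inverse in (4) exists with probability tending to one, and

$$
\sqrt r\,(\hat\theta-\theta_0)=\Phi^{-1}\sqrt r\,\mathbb P^*\psi+o_P(1). \tag{6}
$$

By (5), $\rho=0$, so the normalizing matrix is $A=(\Phi^{-1}V_\pi\Phi^{-1})^{-1/2}$. Set $A=0$ if $V_\pi$ is singular. To bound $A$, choose a constant $c>0$ with $\mathbb E[\|\psi\|^2\mathbf 1\{\|\psi\|>c\}]\le\lambda_{\min}(V)/2$. Uniformly over unit vectors $a$,

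$$
(a^{\mathrm T}V_\pi a)^{1/2}\ \ge\ \mathbb P_n|a^{\mathrm T}\psi|
\ \ge\ \frac1c\,a^{\mathrm T}\,\mathbb P_n\big[\psi^{\otimes2}\mathbf 1\{\|\psi\|\le c\}\big]\,a
\ \ge\ \frac{\lambda_{\min}(V)}{2c}-o_P(1).
$$

The first step is Cauchy–Schwarz with $\sum_i\pi_i=1$, and the last is Chebyshev's inequality for an average of bounded independent matrices. Hence $V_\pi$ is nonsingular with probability tending to one, and $A=O_P(1)$.

Fix $s\in\mathbb R^p$ and apply Lemma 8 with $t=\Phi^{-1}As$. Here $t^{\mathrm T}V_\pi t=\|s\|^2$ whenever $V_\pi$ is nonsingular, and $\sqrt r\,t^{\mathrm T}\mathbb P_n\psi=O_P(\sqrt{r/n})=o_P(1)$. Therefore

$$
\mathbb E_*\exp\big(\mathrm i\,s^{\mathrm T}A\Phi^{-1}\sqrt r\,\mathbb P^*\psi\big)\longrightarrow\exp(-\|s\|^2/2)\quad\text{in probability.}
$$

The left side has modulus at most one, so its expectation has the same limit. By Lévy's continuity theorem, $A\Phi^{-1}\sqrt r\,\mathbb P^*\psi\to N(0,I_p)$ in distribution. Multiplying (6) by $A=O_P(1)$ gives (3). ∎

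## Appendix A2. Proofs of the extensions

**Proof of Theorem 3.** Take $J=\emptyset$. In Lemmas 6–8, the form (2) and the condition $r_0/\sqrt n\to0$ were used only for indices in $J$. So these lemmas and (6) remain valid. If $\rho=0$, the rest of the proof of Theorem 1 applies unchanged.

Let $\rho>0$. Since $V_\pi=O_P(1)$, the sequence $B_n$ is bounded. It suffices to prove (3) along subsequences on which $B_n$, $V$ and $\Phi$ converge, say to $B$, $V_\infty$ and $\Phi_\infty$. The first limit is positive semidefinite and the other two are positive definite.

The ordinary central limit theorem gives $\sqrt r\,\mathbb P_n\psi\to N(0,\rho V_\infty)$ in distribution. If the law varies with $n$, uniform integrability supplies Lindeberg's condition. Taking expectations in Lemma 8 with a fixed $t$ yields

$$
\mathbb E\exp\big(\mathrm i\sqrt r\,t^{\mathrm T}\mathbb P^*\psi\big)\longrightarrow\exp\{-t^{\mathrm T}(B+\rho V_\infty)t/2\}.
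$$

Now (6) and Slutsky's theorem give (3). ∎

**Proof of Proposition 4.** Take $p=1$ and $m_0=g_0=\tilde m=\tilde l=0$, with an external pilot of size $r_0=n$. Let $u$ and $v$ be independent symmetric signs, independent of $x$. Then $\Phi=V=1$ and $\psi_i^2=1$.

Let $n$ be even and $Z_n=\sqrt n\,\mathbb P_n\psi$. If $Z_n\ge0$, use uniform probabilities. Otherwise set $n\pi_i=1/2$ on the first half of the indices and $n\pi_i=3/2$ on the second half. Assumptions (A.1)–(A.4) hold, and $V_\pi=b(Z_n)$, where $b=1$ on $[0,\infty)$ and $b=4/3$ on $(-\infty,0)$.

Apply (6), and Lemma 8 with $t=s\{b(Z_n)+\rho\}^{-1/2}$. Since $Z_n$ is asymptotically standard normal and $b$ is continuous away from zero, the left side of (3) converges in distribution to

$$
\frac{\sqrt\rho\,Z+\sqrt{b(Z)}\,Z'}{\sqrt{b(Z)+\rho}},
$$

where $Z$ and $Z'$ are independent standard normal variables. This limit has mean

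$$
\sqrt\rho\;\mathbb E[\max(Z,0)]\,\big\{(1+\rho)^{-1/2}-(4/3+\rho)^{-1/2}\big\}>0,
$$

so it is not standard normal. ∎

**Proof of Theorem 5.** Append $\nu$ to $e$, $\tilde\nu$ to $\tilde e$, and $h_0-\tilde h$ to $\delta$. We still have $\mathbb E[e\mid x]=0$, $\mathbb E\|e\|^4=O(1)$ and $\mathbb E\|\delta(x)\|^2=o(r^{-1/2})$. Comparison with the zero function gives $\sum_{i\in J}\|\tilde\nu_i\|^2=O_P(r_0)$. So Lemma 7 holds for the enlarged vectors.

The score $\psi=u\nu$ is centered and square-integrable, and

$$
\check\theta-\theta_0=\{\mathbb P^*(\tilde\nu\tilde v^{\mathrm T})\}^{-1}\,\mathbb P^*(\tilde\nu\tilde u)
$$

is again formed from two blocks of $\mathbb P^*\tilde e^{\otimes2}$. Lemmas 6 and 7 therefore give (6) with $\check\theta$ and $\Gamma$ in place of $\hat\theta$ and $\Phi$. The rest of the proof of Theorem 1 applies with $W$ and $W_\pi$ in place of $V$ and $V_\pi$, taking $A=(\Gamma^{-1}W_\pi\Gamma^{-\mathrm T})^{-1/2}$ and $t=\Gamma^{-\mathrm T}As$. ∎
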